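# SECOND ORDER EFFICIENCY OF THE MAXIMUM PRODUCT OF SPACINGS ESTIMATES IN SMOOTH FAMILIES: A NECESSARY AND SUFFICIENT CONDITION AND A MODIFIED CRITERION

Claude

*Autonomous unpublished manuscript*

**Abstract.** In regular problems the maximum product of spacings (MPS) method is known to match maximum likelihood to first order. We determine what it loses at second order, in smooth identifiable families with a compact parameter set, nonsingular information and log-density derivatives having moments of all orders. Let $\varphi$ be the score composed with the quantile function. The MPS estimator is second order efficient if and only if $\int|\varphi(u+t)-\varphi(u)|^2du=o(t)$. Its loss in variance amounts to a bounded number of observations if and only if this integral is $O(t)$. The loss is positive for an exponential rate and for a normal scale, and it is unbounded in the two-parameter Weibull and three-parameter lognormal families. No fixed ordering of $\boldsymbol R^k$, $k\ge2$, makes the method second order efficient for a normal mean. We also give a modified criterion which remains bounded and $L^1$ consistent in every univariate unimodal family. Under an additional tail condition, satisfied by the exponential, normal and two-parameter Weibull families, its maximizer agrees with the maximum likelihood estimate up to $o(1/n)$.

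*Key words and phrases:* Deficiency, modulus of smoothness, MPS estimator, second order efficiency, spacing, unimodal density.

## 1. Introduction

Many estimators attain the information bound to first order. In the theory of Rao (1961) and Efron (1975), what distinguishes the maximum likelihood estimate (MLE) among them is the term of order $n^{-2}$ in its variance. The likelihood, however, may be unbounded. The maximum product of spacings (MPS) method of Cheng and Amin (1983) and Ranneby (1984) removes this defect. Shao and Hahn (1999) proved that it is consistent in every unimodal family, and they argued that it should retain the essential asymptotic optimality properties of the MLE. This paper decides when it retains second order efficiency.

Let $X_1,\ldots,X_n$ be i.i.d. with continuous distribution function $F_\theta$ and density $f_\theta=\exp\ell_\theta$. Denote the order statistics by $X_{j,n}$, with $X_{0,n}=-\infty$ and $X_{n+1,n}=\infty$. The MLE $\hat\theta_n$ and the MPS estimator $\tilde\theta_n$ maximize, respectively,

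$$L_n(\theta)=\sum_{i=1}^n\ell_\theta(X_i),\qquad S_n(\theta)=\sum_{j=1}^{n+1}\log[F_\theta(X_{j,n})-F_\theta(X_{j-1,n})].\tag{1.1}$$

The usual comparison replaces each spacing by a density value times a length, which turns $S_n$ into $L_n$ plus a constant. The error this makes in the estimating equation can be written down exactly. At the true $\theta$, the uniform variables $U_i=F_\theta(X_i)$ cut $(0,1)$ into intervals $J_1,\ldots,J_{n+1}$. Let dots denote derivatives in $\theta$, put $\varphi_\theta=\dot\ell_\theta\circ F_\theta^{-1}$, and write $A_J\varphi$ for the average of $\varphi$ over $J$. Then $\dot S_n(\theta)-\dot L_n(\theta)=\Delta_n(\varphi_\theta)$, where

$$\Delta_n(\varphi)=\sum_{j=1}^{n+1}A_{J_j}\varphi-\sum_{i=1}^n\varphi(U_i).\tag{1.2}$$

For every square integrable $\varphi$, we find the mean of (1.2) exactly and its variance up to absolute constants. For families satisfying the smoothness and identifiability Conditions A and B of Section 3, we deduce that $\tilde\theta_n$ is second order efficient at an interior point $\theta$ if and only if

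$$\int_0^{1-t}|\varphi_\theta(u+t)-\varphi_\theta(u)|^2du=o(t)\quad\text{as }t\downarrow0.\tag{1.3}$$

A logarithmic singularity just violates (1.3), and the scores of scale parameters commonly have one. For an exponential rate, the deficiency of $\tilde\theta_n$ in mean squared error, in the sense of Hodges and Lehmann (1970), grows like $(\log n)^2/4$. In the two-parameter Weibull and three-parameter lognormal families the loss is unbounded even after a smooth bias correction. For the exponential, normal and two-parameter Weibull families we remove the loss by a change of criterion that keeps the consistency theorem of Shao and Hahn. Families whose density behaves like a power at an unknown threshold, such as the three-parameter Weibull, are outside our conditions.

Section 2 reviews earlier work and analyzes (1.2). Section 3 contains the efficiency theorems, examples and a consequence for multivariate data. Section 4 treats the modified criterion.

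## 2. Remarks and lemmas

First order efficiency of the MPS estimator was established under various conditions by Cheng and Amin (1983), Shao and Hahn (1994), Ghosh and Jammalamadaka (2001) and Anatolyev and Kosenok (2005). Ekström *et al.* (2020) obtained further first order efficient estimators from spacings of growing order. Multivariate versions are studied by Ranneby *et al.* (2005) and Kuljus and Ranneby (2019). Finer comparisons with the MLE have relied mainly on simulation and often favor the MPS method in small samples (e.g. Wong and Li (2006)). We know of no earlier characterization of its second order efficiency.

Below, $\|\cdot\|_q$ is the $L^q$ norm of a function on $(0,1)$ or of a random variable, $\|\cdot\|=\|\cdot\|_2$, and $w(u)=u(1-u)$. The positive constants $c,C$ may change from line to line. The moduli of smoothness are

$$\omega_1(\varphi,t)^2=\sup_{0<h\le t}\int_0^{1-h}|\varphi(u+h)-\varphi(u)|^2du,$$

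$$\omega_2(\varphi,t)^2=\sup_{0<h\le t}\int_0^{1-2h}|\varphi(u+2h)-2\varphi(u+h)+\varphi(u)|^2du.$$

We use three standard facts (DeVore and Lorentz (1993), Chapters 2 and 6), valid for $0<t\le1/2$ with absolute constants:

$$\omega_k(\varphi,t)\asymp\inf_g\{\|\varphi-g\|+t^k\|g^{(k)}\|\},\qquad k=1,2,\tag{2.1}$$

$$\omega_1(\varphi,t)\le Ct\Big\{\|\varphi\|+\int_t^{1/2}s^{-2}\omega_2(\varphi,s)\,ds\Big\},\tag{2.2}$$

$$\|g'\|^2\le C\|g\|(\|g\|+\|g''\|).\tag{2.3}$$

Since $\omega_2\le2\omega_1$, (2.2) shows that for $0<s<1$ the relations $\omega_1=O(t^s)$ and $\omega_2=O(t^s)$ are equivalent. The same holds with $o$ in place of $O$.

If $T_n$ is a symmetric function of the first $n$ observations for each $n$, then

$$\|T_n-ET_n\|_q\le C_q\sqrt n\,\|T_n-T_{n-1}\|_q,\qquad q\ge2.\tag{2.4}$$

This form of the inequality of Efron and Stein (1981) follows from the martingale inequality of Burkholder (1973), since each Doob martingale difference of $T_n$ has norm at most $2\|T_n-T_{n-1}\|_q$.

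Let $\varphi^*(x)$ be the supremum of $A_J|\varphi|$ over intervals whose closure contains $x$. The maximal theorem gives $\|\varphi^*\|_q\le C_q\|\varphi\|_q$ for $q>1$. The spacing $J(x)$ containing $x$ satisfies $P(|J(x)|>t)\le2(1-t/2)^n$, so $E|J(x)|^k\le C_kn^{-k}$.

Inserting a point $x$ into a spacing $J=(a,b)$ changes (1.2) by

$$r_J(x)=A_{(a,x)}\varphi+A_{(x,b)}\varphi-A_J\varphi-\varphi(x).$$

This vanishes for affine $\varphi$. Let $e(J)$ be the distance in $L^2(J)$ from $\varphi$ to the affine functions.

LEMMA 2.1. *For real $\varphi\in L^2(0,1)$ and an absolute constant $c>0$,*

$$\tfrac23e(J)^2\le\int_Jr_J^2\le e(J)^2,\qquad \operatorname{Var}\Delta_2(\varphi)\ge c\,e((0,1))^2.$$

PROOF. By scaling, take $J=(0,1)$. The map $\varphi\mapsto r_J$ is bounded on $L^2$ by the maximal theorem, so for the first assertion we may take $\varphi$ to be a polynomial with integral zero. Put $\Phi(x)=\int_0^x\varphi$. Then

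$$r_J=\Phi w'/w-\Phi'=-w(\Phi/w)',$$

and integration by parts gives $\int r_J^2=\int\varphi^2-2\int\Phi^2/w$.

As in Anderson and Darling (1952), expand $\varphi=\sum_{k\ge1}c_kp_k$ in orthonormal Legendre polynomials. These satisfy $(wp_k')'=-k(k+1)p_k$, so $\int\Phi^2/w=\sum c_k^2/\{k(k+1)\}$. Hence

$$\int r_J^2=\sum_{k\ge2}c_k^2\Big(1-\frac2{k(k+1)}\Big),$$

which proves the first assertion.

Taking $\Phi(x)=-w(x)\log\{x/(1-x)\}$ shows that $\xi(x)=(2x-1)\log\{x/(1-x)\}$ has $r_J\equiv1$. For a general interval $J$, let $\mathcal V_J$ be spanned by the affine functions and the copy of $\xi$ rescaled to $J$. Apply the first assertion to $\varphi$ minus a multiple of this copy. For every constant $z$ it gives

$$\int_J(r_J-z)^2\ge\tfrac23\operatorname{dist}_{L^2(J)}(\varphi,\mathcal V_J)^2.$$

Conditioning on the larger of the two observations therefore yields

$$\operatorname{Var}\Delta_2(\varphi)\ge\tfrac43\int_0^1\operatorname{dist}_{L^2(0,b)}(\varphi,\mathcal V_{(0,b)})^2\,db.$$

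Suppose the second assertion fails. Then there are $\varphi_m$ of norm one, orthogonal to the affine functions, with $\operatorname{Var}\Delta_2(\varphi_m)\to0$. Along a subsequence the integrand tends to zero for almost every $b$. Choose two such values with $1/2<b<b'<1$. A further subsequence converges in $L^2(0,b')$ to an element of $\mathcal V_{(0,b')}$ whose restriction belongs to $\mathcal V_{(0,b)}$. This element is bounded near $b$, while $\xi$ is unbounded near 1, so it is affine on $(0,b)$. By symmetry, a further subsequence converges to an affine function on some $(a,1)$ with $a<1/2$. Thus it converges in $L^2(0,1)$ to an affine function, a contradiction. □

The next lemma is the basis of the paper.

LEMMA 2.2. (Mean and variance of the discrepancy) *Let $\varphi\in L^2(0,1)$ be real and $n\ge3$. Put $V_n=BU_{1,n}$, where $B$ is independent of the sample and has density $2(1-b)$ on $(0,1)$. Then*

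$$E\Delta_n(\varphi)=\tfrac12E\{\varphi(V_n)+\varphi(1-V_n)\},\tag{2.5}$$

*and, with absolute constants,*

$$c\,n\,\omega_2(\varphi,1/n)^2\le\operatorname{Var}\Delta_n(\varphi)\le C\,n\,\omega_2(\varphi,1/n)^2.\tag{2.6}$$

PROOF. We have $E\Delta_n(\varphi)=\int\varphi(x)\{E|J(x)|^{-1}-n\}dx$. Call $J_2,\ldots,J_n$ the inner spacings. On the event that $J(x)$ is inner, its length has density

$$n(n-1)(1-l)^{n-2}\{l-(l-x)^+-(l-1+x)^+\}.$$

Integration by parts gives

$$E\big[|J(x)|^{-1};\,J(x)\text{ inner}\big]=n-\sum_{y=x,\,1-x}\int_y^1n(1-l)^{n-1}\frac y{l^2}\,dl\le n.\tag{2.7}$$

The two end spacings contribute $\sum_y\int_y^1n(1-l)^{n-1}l^{-1}dl$. Hence

$$E|J(x)|^{-1}-n=k_n(x)+k_n(1-x),\qquad k_n(y)=\int_y^1n(1-l)^{n-1}\frac{l-y}{l^2}\,dl.$$

Since $2k_n$ is the density of $V_n$, (2.5) follows.

For the upper bound, (2.4) and Lemma 2.1 give $\operatorname{Var}\Delta_n\le CnE\sum_Je(J)^2$, where $J$ runs over the spacings of $n-1$ points. For any $g$ with $g''\in L^2$,

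$$e(J)\le\|\varphi-g\|_{L^2(J)}+|J|^2\|g''\|_{L^2(J)}.$$

Thus $\operatorname{Var}\Delta_n\le Cn(\|\varphi-g\|^2+n^{-4}\|g''\|^2)$, and (2.1) applies.

For the lower bound let $K_j=(U_{j,n},U_{j+3,n})$, $0\le j\le n-2$. Fix a residue class of $j$ modulo 3, and condition on all order statistics not interior to the corresponding $K_j$. These intervals then contain independent pairs of uniform points. Up to a constant, $\Delta_n$ is a sum of independent rescaled versions of $\Delta_2$. Apply Lemma 2.1 and add over the three classes:

$$\operatorname{Var}\Delta_n\ge cE\sum_{j=0}^{n-2}e(K_j)^2/|K_j|.$$

Fix $h\le1/n$. The integral of $|\varphi(x+2h)-2\varphi(x+h)+\varphi(x)|^2$ over those $x$ with $[x,x+2h]\subset K_j$ is at most $16e(K_j)^2$. It therefore suffices to show, for $0<x<1-2h$, that

$$E\sum_j|K_j|^{-1}\,1\{[x,x+2h]\subset K_j\}\ge cn.$$

With probability at least $(1-2/n)^n\ge1/27$, the interval $[x,x+2h]$ contains no observation. It then lies in some $K_j$, which extends at most to the third observation on either side. The conditional mean length of this $K_j$ is at most $2h+6/(n+1)\le8/n$. Jensen's inequality finishes the proof. □

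By Hölder's inequality, $EA_{J_1}|\varphi|\le\|\varphi\|_qEU_{1,n}^{-1/q}$. Together with (2.5), this gives

$$E(A_{J_1}|\varphi|+A_{J_{n+1}}|\varphi|)+|E\Delta_n(\varphi)|\le C_qn^{1/q}\|\varphi\|_q,\qquad q\ge2.\tag{2.8}$$

Write $\sigma_n(\varphi)^2=\operatorname{Var}\Delta_n(\varphi)$ and $Z_n(g)=n^{-1/2}\sum g(U_i)$.

LEMMA 2.3. *Let $\mathcal K$ be relatively compact in $L^q(0,1)$ for every $q<\infty$. The following hold uniformly over functions in $\mathcal K$.*

(a) *For a fixed polynomial $G$ and $\psi=(\psi_1,\ldots,\psi_m)$, put $G_n=\sum_jG(A_{J_j}\psi)-\sum_iG(\psi(U_i))$. Then $EG_n=o(n)$, and $\|G_n-EG_n\|_q=o(\sqrt n)$ for every $q$.*

(b) $E\sum_j\{A_{J_j}(\varphi^2)-(A_{J_j}\varphi)^2\}=o(\sqrt n\,\{1+\sigma_n(\varphi)\})$.

(c) *If $\int g=\int h=0$, the covariances of $\Delta_n(\varphi)$ with $Z_n(g)$ and with $Z_n(g)Z_n(h)$ are $o(1+\sigma_n(\varphi))$.*

PROOF. (a) If $x=U_n$ falls in the spacing $(a,b)$ of the earlier points, then

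$$G_n-G_{n-1}=G(A_{(a,x)}\psi)+G(A_{(x,b)}\psi)-G(A_{(a,b)}\psi)-G(\psi(x)).$$

This tends to zero in every $L^q$ when $\psi$ is continuous on $[0,1]$. Replacing $\psi$ by $\chi$ changes it by at most $C(\psi-\chi)^*(1+\psi^*+\chi^*)^{\deg G}$, evaluated at $x$. The maximal theorem, Hölder's inequality and a finite net of continuous functions show that $\|G_n-G_{n-1}\|_q\to0$ uniformly. Sum the means and apply (2.4).

(b) The end spacings contribute $O(n^{1/4})$ by (2.8). On the inner spacings write $\varphi=(\varphi-g)+g$. Use (2.7) for the first part, and bound the variance of $g$ on $J$ by $|J|\int_Jg'^2$. The contribution is at most $Cn(\|\varphi-g\|^2+n^{-2}\|g'\|^2)$, hence at most $Cn\,\omega_1(\varphi,1/n)^2$.

Next choose $g$ nearly optimal in (2.1) for $k=2$. Then $\|g\|\le C\|\varphi\|$, and (2.3) yields

$$\omega_1(\varphi,t)^2\le C\|\varphi\|\{\omega_2(\varphi,t)+t^2\|\varphi\|\}.$$

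Apply this to $\varphi-P$, where $P$ belongs to a finite set of polynomials and $\|\varphi-P\|\le\varepsilon$. It follows that $\omega_1(\varphi,t)^2\le C\varepsilon\,\omega_2(\varphi,t)+C_\varepsilon t^2$. By (2.6),

$$n\,\omega_1(\varphi,1/n)^2\le C\varepsilon\sqrt n\,\sigma_n(\varphi)+C_\varepsilon/n.$$

(c) Since $\|Z_n(g)\|_4\le C\|g\|_4$, changing $g$ and $h$ by $\varepsilon$ in $L^4$, with their integrals kept at zero, changes the covariances by at most $C\varepsilon\sigma_n(\varphi)$. So we may fix smooth $g,h$ with compact support in $(0,1)$.

Put $\nabla_n=\Delta_n-\Delta_{n-1}$. The first covariance equals $\sqrt nE[\nabla_n(\varphi)g(U_n)]$. If $J$ is the spacing into which $U_n$ falls, then

$$|\nabla_n(\varphi)g(U_n)-\nabla_n(\varphi g)|\le3\|g'\|_\infty|J|\varphi^*(U_n),$$

which has mean $O(1/n)$. By (2.5), $E\nabla_n(\varphi g)$ is exponentially small, because $\varphi g$ vanishes near 0 and 1. Thus the first covariance is $O(n^{-1/2})$.

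The diagonal part of $Z_n(g)Z_n(h)$ has variance $O(1/n)$ and contributes $o(\sigma_n(\varphi))$. The rest contributes

$$(n-1)E[\{\nabla_n(\varphi)-\nabla_n'(\varphi)\}g(U_n)h(U_{n-1})],$$

where $\nabla_n'$ is the effect of inserting $U_n$ among $U_1,\ldots,U_{n-2}$. The difference in braces is at most $6\varphi^*(U_n)$ in absolute value. It vanishes unless $U_{n-1}$ and $U_n$ fall in the same spacing of the first $n-2$ points. The display is therefore a linear functional of $\varphi$ bounded by $C\|\varphi\|$ for all $n$. It tends to zero for polynomial $\varphi$, since then $\sigma_n(\varphi)\to0$ by (2.6). Hence it tends to zero uniformly on $\mathcal K$. □

## 3. Second order efficiency theorems

Let $\Theta\subset\boldsymbol R^p$ be compact and convex with nonempty interior. Let $P_\theta$ have density $f_\theta$ with respect to a $\sigma$-finite measure $\mu$ on $\boldsymbol R$ without atoms. The estimators are any measurable maximizers of (1.1) over $\Theta$.

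CONDITION A. For every integer $q\ge8$ and every $x$, the function $s_\theta(x)=f_\theta(x)^{1/q}$ is four times continuously differentiable in $\theta$ on a neighborhood of $\Theta$. On $\Theta$, this function and these derivatives are bounded in absolute value by some $M_q\in L^q(\mu)$.

CONDITION B. The map $\theta\mapsto P_\theta$ is one-to-one, and the Fisher information $I=I(\theta)$ is nonsingular on $\Theta$.

Condition A holds on compact parameter sets for regular exponential families and for the logistic and two-parameter Weibull families. It also holds for the three-parameter lognormal family, since every root of that density vanishes to infinite order at the threshold.

Write $\partial^m$ for any partial derivative of order $m\le4$. Condition A gives

$$|\partial^mf_\theta|\le C_qs_\theta^{q-4}M_q^4.\tag{3.1}$$

Thus we may differentiate under integral signs, $I$ is continuously differentiable, and the ratios $\partial^mf_\theta/f_\theta$ have uniformly bounded moments of every order under $P_\theta$.

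For a bounded estimator $T$ with mean $m(\theta)$, put

$$\Gamma_n(T)=n^2\{\operatorname{Cov}_\theta T-\dot m(nI)^{-1}\dot m^{\mathsf T}\}.$$

This is the scaled excess of the covariance over the Cramér–Rao bound for estimators with the same bias. It is the part of the second order variance which the MLE minimizes in the classical theory (Efron (1975)). Define the *loss* of the MPS estimator by

$$\mathcal L_n(\theta)=\operatorname{tr}\big[I\{\Gamma_n(\tilde\theta_n)-\Gamma_n(\hat\theta_n)\}\big].$$

For $p=1$ it expresses the additional variance as a number of observations. We call $\tilde\theta_n$ *second order efficient* at $\theta$ if $\mathcal L_n(\theta)\to0$. From now on $\Delta_n=\Delta_n(\varphi_\theta)$, $\Sigma_n=\operatorname{Cov}\Delta_n$ and $\sigma_n^2=\operatorname{tr}\Sigma_n$.

THEOREM 3.1. *Assume Conditions A and B. Uniformly on compact subsets of the interior of $\Theta$, we have $\Gamma_n(\hat\theta_n)=O(1)$ and*

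$$E_\theta|n(\tilde\theta_n-\hat\theta_n)-I^{-1}\Delta_n|^2=o(1+\sigma_n^2),\tag{3.2}$$

$$\Gamma_n(\tilde\theta_n)=\Gamma_n(\hat\theta_n)+I^{-1}\Sigma_nI^{-1}+o(1+\sigma_n^2).\tag{3.3}$$

*Consequently, with $c,C$ depending only on $p$,*

$$c\,n\,\omega_2(I^{-1/2}\varphi_\theta,1/n)^2-o(1)\le\mathcal L_n(\theta)\le C\,n\,\omega_2(I^{-1/2}\varphi_\theta,1/n)^2+o(1).\tag{3.4}$$

*The MPS estimator is second order efficient at an interior point $\theta$ if and only if* (1.3) *holds. Its loss is bounded if and only if* (1.3) *holds with $O(t)$ in place of $o(t)$.*

PROOF. Say that events are *overwhelming* if their complements have probability $O(n^{-K})$ for every $K$. Write $\xi_n\prec a_n$ if $\{|\xi_n|\le n^\varepsilon a_n\}$ is overwhelming for every $\varepsilon>0$. All estimates are uniform for the true $\theta$ in a compact subset of the interior.

Let $\mathcal B_n$ be the ball of radius $n^{-1/8}$ about $\theta$. Put $D_j=|J_j|$, with minimum $D_{\min}$, and note that $P(D_{\min}<t)\le2n^2t$. We first localize the estimators.

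LEMMA 3.1. (a) *Let $1\le m\le4$. The supremum of $|\partial^m\ell_{\theta'}(X_i)|$ and $|\partial^m\log P_{\theta'}(H)|$ over $\theta'\in\mathcal B_n$, over $i$, and over intervals $H=(X_{j,n},X_{k,n})$ with $0\le j<k\le n+1$ is $\prec1$.*

(b) *For some $c>0$,*

$$\sup_{\theta'\in\Theta}\{S_n(\theta')-S_n(\theta)+cn|\theta'-\theta|^2\}\prec\sqrt n,$$

*and the same holds for $L_n$.*

PROOF. (a) Fix $K$ and $\varepsilon<1/8$, and take $q>(K+2)/\varepsilon$. Outside an event of probability $O(n^{-K})$, we have $D_{\min}^{1/q}\ge n^{-\varepsilon}$ and, by Markov's inequality, $M_q(X_i)\le n^\varepsilon s_\theta(X_i)$ for all $i$.

For large $n$ it follows that $s_{\theta'}(X_i)\ge s_\theta(X_i)/2$ on $\mathcal B_n$. So the derivatives of $\ell_{\theta'}(X_i)=q\log s_{\theta'}(X_i)$ are $O(n^{4\varepsilon})$.

The function $P_{\theta'}(H)^{1/q}=\|s_{\theta'}1_H\|_{L^q(\mu)}$ is Lipschitz in $\theta'$, uniformly in $H$. Hence it exceeds $n^{-\varepsilon}/2$ on $\mathcal B_n$. By (3.1) and Hölder's inequality,

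$$|\partial^mP_{\theta'}(H)|/P_{\theta'}(H)\le CP_{\theta'}(H)^{-4/q}=O(n^{4\varepsilon}).$$

The derivatives of $\log P_{\theta'}(H)$ are polynomials of degree at most four in these ratios. Since $\varepsilon$ is arbitrary, (a) follows.

(b) Let $\rho=\sup_x|F_{\theta'}(x)-F_\theta(x)|$. We claim that $\rho\ge c|\theta'-\theta|$. Otherwise, by compactness and identifiability, there would be pairs converging to a common point $\theta_0$ along a limiting direction $a\ne0$, with $a^{\mathsf T}\dot F_{\theta_0}\equiv0$. This would make $I(\theta_0)$ singular.

Put $\lambda_q(r)=q(r^{1/q}-1)$, so that

$$\log r\le\lambda_q(r)\le2(\sqrt r-1)\le r-1-\tfrac14\{(1-r)^+\}^2.$$

Let $r_j=P_{\theta'}(X_{j-1,n},X_{j,n})/D_j$ and $T_n(\theta')=\sum_j\lambda_q(r_j)$. Then $S_n(\theta')-S_n(\theta)\le T_n(\theta')$.

Integrating (2.7) against the image of $P_{\theta'}$ under $F_\theta$ gives $E\sum_{j=2}^n(r_j-1)\le1$. Comparing the two distribution functions at the observations gives

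$$\sum_{j=2}^nD_j(1-r_j)^+\ge\rho-3\max_jD_j.$$

With probability at least $1/2$ we have $\sum D_j^2\le4/n$. On that event the Cauchy–Schwarz inequality yields

$$\sum_{j=2}^n\{(1-r_j)^+\}^2\ge\frac n4\{(\rho-6/\sqrt n)^+\}^2.$$

The two end terms of $T_n$ have mean $O(n^{1/q})$. Thus $ET_n(\theta')\le-cn|\theta'-\theta|^2+O(n^{1/q})$, with $c$ independent of $q$.

Next, $|T_n-T_{n-1}|\le3qD_{\min}^{-1/q}$, so (2.4) gives $\|T_n-ET_n\|_{q/2}=O(n^{1/2+2/q})$. Also $T_n$ has Lipschitz constant at most $C_qnD_{\min}^{-1/q}$ in $\theta'$. Apply Markov's inequality on a grid of mesh $1/n$, which has $O(n^p)$ points, and take $q$ large. This proves the assertion for $S_n$.

For $L_n$, use the independent summands $\lambda_q(f_{\theta'}(X_i)/f_\theta(X_i))$. Their mean is at most $-\rho^2/4$. Their absolute values and Lipschitz constants are at most $C_qM_q(X_i)/s_\theta(X_i)$, which is bounded in $L^q$. The same grid argument applies. □

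COMPLETION OF THE PROOF OF THEOREM 3.1. The functions $(\partial^mf_\theta/f_\theta)\circ F_\theta^{-1}$ depend continuously on $\theta$ in every $L^q(0,1)$. Indeed, if $\theta_k\to\theta$, the ratios converge $P_\theta$-a.e., the measures converge in total variation, and the quantile functions converge a.e. Approximating the limiting ratio in $P_\theta$-probability by a continuous function gives convergence in measure, and the moment bounds give convergence in $L^q$. Lemma 2.3 therefore applies uniformly in $\theta$ to these functions and to polynomials in them.

Let $R_n=S_n-L_n$. The derivative $\partial^m\log P_\theta(H)$ is a polynomial in the conditional means, given $H$, of the ratios $\partial^kf_\theta/f_\theta$. The derivative $\partial^m\ell_\theta$ is the same polynomial in the ratios themselves. So every $\partial^mR_n(\theta)$ has the form treated in Lemma 2.3(a). In particular, $\dot R_n(\theta)=\Delta_n$ and

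$$\ddot R_n(\theta)=\Delta_n(\ddot\ell_\theta\circ F_\theta^{-1})+\sum_j\{A_{J_j}(\varphi_\theta\varphi_\theta^{\mathsf T})-(A_{J_j}\varphi_\theta)(A_{J_j}\varphi_\theta)^{\mathsf T}\}.$$

Lemma 2.3(a), (b) and (2.8) give, for every $q$,

$$\|\Delta_n\|_q=o(\sqrt n),\qquad\|\ddot R_n(\theta)\|_q=o(\sqrt n(1+\sigma_n)),\qquad\|\partial^3R_n(\theta)\|_q=o(n).\tag{3.5}$$

The Hessians of $L_n$ and $S_n$ at $\theta$ have mean $-nI+o(n)$ and fluctuations $\prec\sqrt n$. Their derivatives on $\mathcal B_n$ are $\prec n$ by Lemma 3.1(a). Hence, with overwhelming probability, both Hessians have all eigenvalues below $-cn$ throughout $\mathcal B_n$.

By Lemma 3.1(b), with overwhelming probability both estimators lie in the interior of $\mathcal B_n$ and so solve their estimating equations. Then $|\tilde\theta_n-\theta|\le C|\dot S_n(\theta)|/n$, and similarly for $\hat\theta_n$. Since $\Theta$ is bounded,

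$$\|\tilde\theta_n-\theta\|_q+\|\hat\theta_n-\theta\|_q=O(n^{-1/2})\quad\text{for every }q.\tag{3.6}$$

The exceptional events are negligible in the $L^2$ expansions below, because all terms have polynomially bounded fourth moments.

Put $\delta_n=n(\tilde\theta_n-\hat\theta_n)$. Subtracting the estimating equations gives $\bar I\delta_n=\dot R_n(\tilde\theta_n)$, where $\bar I$ is the average of $-\ddot L_n/n$ on the segment joining the estimators. We have $\bar I-I\prec n^{-1/2}$.

Expand $\dot R_n(\tilde\theta_n)$ about $\theta$. The constant term is $\Delta_n$. By (3.5) and (3.6), the linear and quadratic terms have $L^2$ norms $o(1+\sigma_n)$ and $o(1)$. The remainder is $\prec n^{-1/2}$ by Lemma 3.1(a). Finally $\|\Delta_n\|\le\sigma_n+O(n^{1/4})$ by (2.8), so replacing $\bar I$ by $I$ costs $o(1+\sigma_n)$. This proves (3.2).

Taylor expansion of $\dot L_n(\hat\theta_n)=0$ gives in the same way

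$$n(\hat\theta_n-\theta)=I^{-1}\dot L_n(\theta)+Q_n+o_{L^2}(1),\tag{3.7}$$

where, with $z=n^{-1/2}I^{-1}\dot L_n(\theta)$,

$$Q_n=I^{-1}\big\{n^{-1/2}(\ddot L_n(\theta)+nI)z+\tfrac12(E_\theta\partial^3\ell_\theta)[z,z]\big\}.$$

Thus $Q_n$ is bounded in $L^2$, and it is a linear combination of products $Z_n(g)Z_n(h)$ with centered $g,h$.

Let $\Pi$ be the projection in $L^2(P_\theta^n)$ onto the orthogonal complement of the constants and the coordinates of $\dot L_n(\theta)$. Since $\dot m=\operatorname{Cov}(T,\dot L_n)$, we have $\Gamma_n(T)=\operatorname{Cov}(n\Pi T)$. By (3.7), (3.2) and Lemma 2.3(c),

$$n\Pi\hat\theta_n=\Pi Q_n+o_{L^2}(1),\qquad\Pi\delta_n=I^{-1}(\Delta_n-E\Delta_n)+o_{L^2}(1+\sigma_n).$$

Moreover $E[(\Pi Q_n)(\Pi\delta_n)^{\mathsf T}]=E[Q_n(\Pi\delta_n)^{\mathsf T}]=o(1+\sigma_n)$, again by Lemma 2.3(c). This proves that $\Gamma_n(\hat\theta_n)$ is bounded and that (3.3) holds.

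Applying (2.6) to the coordinates of $I^{-1/2}\varphi_\theta$ gives (3.4). The last two assertions follow from the monotonicity of $\omega_2$ and the equivalences noted after (2.3), with $s=1/2$. □

*Remark 3.1.* The loss cannot be removed by a smooth bias correction. Suppose $T=\tilde\theta_n+b_n(\tilde\theta_n)/n$, where the first two derivatives of $b_n$ are uniformly $o(n)$. Taylor expansion and (3.6) give $\|\Pi b_n(\tilde\theta_n)\|=o(1+\sigma_n)$, so (3.3) holds for $T$ as well. The bias itself is described by (3.2) and (2.5): on average, the MPS equation adds half an observation beyond each extreme of the sample.

The next theorem combines bias and variance.

THEOREM 3.2. *Assume Conditions A and B. Let $\pi=g^2$, where $g$ is smooth with compact support in the interior of $\Theta$, and put $\mathcal M_n=\int E_\theta|I^{-1}\Delta_n|^2\pi(\theta)d\theta$. Then*

$$n^2\int\big\{E_\theta|\tilde\theta_n-\theta|^2-E_\theta|\hat\theta_n-\theta|^2\big\}\pi(\theta)d\theta\tag{3.8}$$

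*is bounded if and only if $\mathcal M_n$ is bounded. It is asymptotic to $\mathcal M_n$ if $\mathcal M_n\to\infty$.*

PROOF. By (3.7), $n^2$ times the expression in braces equals

$$E_\theta|\delta_n|^2+2\operatorname{tr}\{I^{-1}\partial_\theta E_\theta\delta_n\}+O(\|\delta_n\|).$$

Integrate the middle term by parts, noting that the derivatives of $\pi I^{-1}$ are bounded by $C|g|$. By the Cauchy–Schwarz inequality, (3.8) equals $N_n+O(N_n^{1/2})$, where $N_n=\int E_\theta|\delta_n|^2\pi\,d\theta$. By (3.2), $N_n^{1/2}=\mathcal M_n^{1/2}+o(1+\mathcal M_n^{1/2})$. □

In the usual families the loss is determined by the tails. Let

$$\kappa=\frac12+\frac{\zeta(2)}6-\frac{\zeta(3)}2=0.1731\cdots.$$

COROLLARY 3.1. *Assume Conditions A and B. Let $\theta$ be interior and let $\varphi_\theta$ be continuously differentiable on $(0,1)$.*

(i) *If $u\varphi_\theta'(u)\to a$ and $-u\varphi_\theta'(1-u)\to b$ as $u\downarrow0$, with $a,b\in\boldsymbol R^p$, then*

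$$\mathcal L_n(\theta)\to\kappa(a^{\mathsf T}I^{-1}a+b^{\mathsf T}I^{-1}b),\qquad nE_\theta(\tilde\theta_n-\hat\theta_n)=-\tfrac12I^{-1}(a+b)\log n+o(\log n).$$

(ii) *Suppose that for some coordinate $\varphi$ of $\varphi_\theta$, the function $\Lambda(u)=|u\varphi'(u)|$ or $\Lambda(u)=|u\varphi'(1-u)|$ is slowly varying and tends to infinity as $u\downarrow0$. Then $\mathcal L_n(\theta)\ge c\Lambda(1/n)^2$ for large $n$.*

PROOF. (i) Write $\varphi_\theta(u)=a\log u+b\log(1-u)+\chi(u)$. For every $\varepsilon>0$ we have $|\chi'|\le\varepsilon/w+C_\varepsilon$. Hence $\omega_1(\chi,t)^2\le C\varepsilon^2t+C_\varepsilon t^2$ and $|\chi|\le\varepsilon|\log w|+C_\varepsilon$. By Lemma 2.2, $\Delta_n(\chi)$ has variance $o(1)$ and mean $o(\log n)$. Since $E\log V_n=-H_n-3/2$, where $H_n=\sum_{k\le n}1/k$, we obtain $E\Delta_n=-\frac12(a+b)\log n+o(\log n)$.

Put $h(x)=x/(e^x-1)$. The average of $\log$ over $(s,t)$ is $\log t-1+h(\log(t/s))$. The variables $\eta_k=k\log(U_{k+1,n}/U_{k,n})$ are independent standard exponentials (Rényi (1953)), and

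$$\Delta_n(\log)=\sum_{k=1}^nh(\eta_k/k)-(n+1).$$

As $|h'|\le1/2$, the terms with $k>K$ have total variance $O(1/K)$. For $n>2K$, the first $K$ terms are independent of the first $K$ terms of the corresponding sum for $\log(1-u)$. Therefore

$$\Sigma_n\to(aa^{\mathsf T}+bb^{\mathsf T})\sum_{k\ge1}\operatorname{Var}h(\eta_k/k).$$

To evaluate the series, expand $h$ and $h^2$ in powers of $e^{-x}$:

$$Eh(\eta_k/k)=k\sum_{l>k}l^{-2},\qquad Eh(\eta_k/k)^2=2k\sum_{l>k}(l-k-1)l^{-3}.$$

Summation by parts and Euler's identity $\sum_{l>k\ge1}k^{-1}l^{-2}=\zeta(3)$ give

$$\sum_{k\le n}Eh(\eta_k/k)^2=n-H_n+\tfrac23\zeta(2)-\tfrac16+o(1),$$

$$\sum_{k\le n}\{Eh(\eta_k/k)\}^2=n-H_n+\tfrac12\{\zeta(2)+\zeta(3)\}-\tfrac23+o(1).$$

The difference tends to $\kappa$. Now apply (3.2) and (3.3).

(ii) By symmetry consider the left end, and put $t=1/n$. Slow variation gives, uniformly for $t\le u\le2t$,

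$$|\varphi(u+2t)-2\varphi(u+t)+\varphi(u)|=\Lambda(t)\Big\{\log\frac{(u+t)^2}{u(u+2t)}+o(1)\Big\}.$$

Thus $n\,\omega_2(\varphi,1/n)^2\ge c\Lambda(1/n)^2$, and (3.4) applies. □

*Example 3.1.* (Exponential rate) Here $\varphi_\theta(u)=\{1+\log(1-u)\}/\theta$, so $\mathcal L_n\to\kappa$. The mean squared errors can also be compared pointwise, on the whole parameter space $(0,\infty)$.

Both criteria are concave, so restriction to a compact interval about $\theta$ changes neither estimator with overwhelming probability. With $X_{0,n}=0$ in this example, the MPS equation gives

$$W=\tilde\theta_n/\hat\theta_n=n^{-1}\sum_{j=1}^nh\big(\tilde\theta_n(X_{j,n}-X_{j-1,n})\big)\in(0,1).$$

This ratio is scale invariant, hence independent of $\hat\theta_n$. By (3.2) and (2.5), $n(W-1)$ has mean $1/4-H_n/2+o(1)$ and variance $\kappa+o(1)$. Using $E\hat\theta_n=n\theta/(n-1)$ and $E\hat\theta_n^2=n^2\theta^2/\{(n-1)(n-2)\}$, we get

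$$\frac{n^2}{\theta^2}\big\{E(\tilde\theta_n-\theta)^2-E(\hat\theta_n-\theta)^2\big\}=\Big\{\frac{H_n}2-\frac94+o(1)\Big\}^2+\kappa-4+o(1).$$

The deficiency is thus asymptotic to $(\log n)^2/4$. With the $o(1)$ terms omitted, the right side is negative until $n$ is about 2500. This suggests how simulations can favor the MPS estimator although it is eventually worse.

*Example 3.2.* (Normal family) For the mean alone, $a=b=0$, and the MPS estimator is second order efficient. If the standard deviation $\sigma$ is also unknown, then $a=b=(0,-2/\sigma)^{\mathsf T}$. The loss tends to $4\kappa$, the estimate of $\sigma$ has additional bias asymptotic to $\sigma(\log n)/n$, and (3.8) has order $(\log n)^2$.

*Example 3.3.* (Weibull and lognormal families) Parametrize the two-parameter Weibull family by the location and scale of $\log X$. The scale score is proportional to $(s-1)\log s-1$, where $s=-\log(1-u)$. Corollary 3.1(ii) gives

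$$\mathcal L_n\ge c(\log\log n)^2.$$

In the three-parameter lognormal family with shape $\sigma$, the threshold score is proportional to $(\sigma+z)e^{-\sigma z}$, where $z$ is the normal quantile of $u$. Here $\Lambda(u)\sim ce^{\sigma|z|}$, so

$$\mathcal L_n\ge c\exp(2\sigma\sqrt{2\log n}).$$

In this model, one of those for which the method was introduced, the loss exceeds every power of $\log n$.

Shao and Hahn (1999) count the lack of a multivariate version among the drawbacks of the method. One can order $\boldsymbol R^k$ by a one-to-one Borel map $\tau:\boldsymbol R^k\to\boldsymbol R$ and use the spacings of the $\tau(X_i)$. The obstruction to this appears at second order.

COROLLARY 3.2. *Let a family of Lebesgue densities on $\boldsymbol R^k$, $k\ge2$, satisfy Conditions A and B, and let $\theta$ be interior. For every fixed $\tau$, the resulting MPS estimator satisfies $nE_\theta|\tilde\theta_n-\hat\theta_n|^2\to0$. If some $k$ coordinates of $\dot\ell_\theta(X)$ have a joint Lebesgue density, as for a normal mean, then*

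$$\limsup_{n\to\infty}n^{2/k-1}\mathcal L_n(\theta)>0.$$

*Thus the estimator is not second order efficient, and for $k\ge3$ its loss is unbounded.*

PROOF. The laws of $\tau(X)$ satisfy Conditions A and B with $\mu$ the image of Lebesgue measure. The first assertion follows from (3.2) and (3.5).

Averaging $\varphi_\theta$ over $n$ equal intervals gives a function with at most $n$ values, whose $L^2$ distance from $\varphi_\theta$ is at most $\omega_1(\varphi_\theta,1/n)$. By absolute continuity, for small $c$ any $n$ balls of radius $cn^{-1/k}$ carry at most half the distribution of the $k$ chosen coordinates. Hence $\omega_1(\varphi_\theta,1/n)\ge c'n^{-1/k}$. By (2.2), $\omega_2(\varphi_\theta,t)$ is not $o(t^{1/k})$. Apply (3.4). □

## 4. A modified criterion which remains consistent for unimodal distributions

The losses in Examples 3.1–3.3 arise in the tails, which suggests measuring spacings on the logit scale. For a continuous distribution function $F$ and $n\ge3$, put

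$$u_i=F(X_{i,n}),\qquad Y_i=\log\frac{u_i}{1-u_i},\qquad d_j=Y_{j+1}-Y_j.$$

Since $u_{j+1}-u_j=u_{j+1}(1-u_j)(1-e^{-d_j})$, the MPS criterion is

$$S_n(F)=\sum_{i=1}^n\log w(u_i)+\sum_{j=1}^{n-1}\log(1-e^{-d_j}).$$

Define

$$S_n^*(F)=\sum_{i=1}^n\log w(u_i)+\sum_{j=1}^{n-1}\log d_j+\tfrac12\log(d_1d_{n-1}),\tag{4.1}$$

with value $-\infty$ if a spacing vanishes. Like $S_n$, this depends only on the numbers $F(X_i)$, is distribution free at the true $F$, and has no tuning constant. A reweighting of the end terms of the ordinary criterion was proposed by Jiang (2013).

For a parametric family, let $\theta_n^*$ maximize $S_n^*(F_\theta)$. The derivative of $Y_i$ in $\theta$ is $v_\theta(Y_i)$, where

$$v_\theta(y)=\frac1{w(u)}\int_0^u\varphi_\theta,\qquad u=\frac{e^y}{1+e^y}.$$

CONDITION C. For every $\theta\in\Theta$, the function $\varphi_\theta$ is twice continuously differentiable on $(0,1)$, and $\dot\ell_\theta(x)=\varphi_\theta(F_\theta(x))$ whenever $f_\theta(x)>0$ and $0<F_\theta(x)<1$. Moreover $v_\theta''(y)\to0$ as $|y|\to\infty$, and $|v_\theta'''|\le M$ for a Lebesgue integrable function $M$ not depending on $\theta$.

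Write $\bar S_n(F)=S_n(F)+(n+1)\log(n+1)$, which is never positive, and let $\gamma$ be Euler's constant.

THEOREM 4.1. (i) *For each $n\ge3$, $S_n^*$ is bounded above. If the sample comes from a continuous $F_0$ and the estimates $F_n^*$ satisfy $S_n^*(F_n^*)\ge S_n^*(F_0)$, then*

$$\liminf_{n\to\infty}\bar S_n(F_n^*)/(n+1)\ge-\gamma\quad\text{a.s.}\tag{4.2}$$

*In particular, such estimates are strongly $L^1$ consistent in every family of unimodal densities containing the true density.*

(ii) *Under Conditions A, B and C, uniformly on compact subsets of the interior of $\Theta$,*

$$n^2E_\theta|\theta_n^*-\hat\theta_n|^2\to0.$$

*Hence $\Gamma_n(\theta_n^*)-\Gamma_n(\hat\theta_n)\to0$, and* (3.8) *tends to zero with $\theta_n^*$ in place of $\tilde\theta_n$.*

PROOF. (i) Fix $F$ with positive spacings $D_j=u_j-u_{j-1}$, where $u_0=0$ and $u_{n+1}=1$. Put $T=\sum|Y_i|$, and let $a_j$ be the infimum of $w^{-1/2}$ on $(u_{j-1},u_j)$. Then $\sum a_jD_j\le\int_0^1w^{-1/2}<7/2$.

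Since $w(u)\le e^{-|y|}$, we also have $\sum\log a_j\ge T/2$. To see this, assign each positive $Y_i$ to the spacing on its right and each negative $Y_i$ to the spacing on its left. Applying $\log x\le x-1$ to $x=(n+1)a_jD_j$ and summing gives

$$T\le5(n+1)+2|\bar S_n(F)|.$$

At most $\sqrt T$ of the $Y_i$ lie outside $[-\sqrt T,\sqrt T]$. The gaps inside this interval have total length at most $2\sqrt T$. There are at most $2\sqrt T$ other gaps, each of length at most $T$. As $1\le d/(1-e^{-d})\le1+d$,

$$S_n^*(F)-S_n(F)\le2\sum_j\log(1+d_j)\le4\sqrt T\{1+\log(1+T)\}\le C(n+|\bar S_n(F)|)^{2/3}.$$

This shows that $S_n^*$ is bounded above.

Each $d_j$ is at least the corresponding spacing, so $S_n^*(F_0)\ge S_n(F_0)+\log D_{\min}$, where $D_{\min}$ is the smallest true spacing. Put $N=|\bar S_n(F_0)|+|\log D_{\min}|$. The hypothesis on $F_n^*$ gives

$$|\bar S_n(F_n^*)|\le N+C(n+|\bar S_n(F_n^*)|)^{2/3}.$$

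Hence $|\bar S_n(F_n^*)|\le C(n+N)$, and

$$S_n(F_0)-S_n(F_n^*)\le|\log D_{\min}|+C(n+N)^{2/3}.\tag{4.3}$$

Almost surely, $D_{\min}\ge n^{-4}$ eventually, and $\bar S_n(F_0)/(n+1)\to-\gamma$ (Shao and Hahn (1995), Theorem 1.2). So (4.3) implies (4.2).

Relation (4.2) is the criterion for an asymptotic MPS sequence in Lemma 2.1 of Shao and Hahn (1999), and it is the property used in their consistency proofs. Their Theorem 4.1 states that every such sequence in a unimodal family converges to the true density in $L^1$.

(ii) We use the notation of Section 3. Since $\log D_{\min}\prec1$ and $N\prec n$, (4.3) and Lemma 3.1(b) give $\theta_n^*-\theta\prec n^{-1/6}$. With overwhelming probability $\theta_n^*$ is therefore interior to $\mathcal B_n$, and the bound on $\ddot L_n$ there yields

$$n|\theta_n^*-\hat\theta_n|\le C|\dot L_n(\theta_n^*)|\le C\sup_{\mathcal B_n}|\dot S_n^*-\dot L_n|.\tag{4.4}$$

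Fix $\theta'\in\mathcal B_n$, write $v=v_{\theta'}$, and compute $u_i,Y_i,d_j$ at $\theta'$. The definition of $v$ gives $\varphi_{\theta'}(u)=v'(y)+(1-2u)v(y)$. The derivative of $\log w(u_i)$ in the parameter is $(1-2u_i)v(Y_i)$. That of $\log d_j$ is the average $m_j$ of $v'$ over $(Y_j,Y_{j+1})$. Hence

$$\dot S_n^*-\dot L_n=\sum_{j=1}^{n-1}\Big\{m_j-\frac{v'(Y_j)+v'(Y_{j+1})}2\Big\}+\frac{m_1-v'(Y_1)}2+\frac{m_{n-1}-v'(Y_n)}2.$$

The terms in the sum are errors of the trapezoidal rule. By Condition C,

$$|\dot S_n^*-\dot L_n|\le\sum_{j=1}^{n-1}d_j\int_{Y_j}^{Y_{j+1}}M+d_1\int_{-\infty}^{Y_2}M+d_{n-1}\int_{Y_{n-1}}^\infty M.\tag{4.5}$$

By Lemma 3.1(a), applied to half-lines, with overwhelming probability no $Y_i$ moves by more than $n^{-1/9}$ as $\theta'$ ranges over $\mathcal B_n$. At the true parameter the $Y_i$ are logistic order statistics. Rényi's representation gives $Ed_j^4\le C\{j^{-4}+(n-j)^{-4}\}$, so the largest true gap $d_{\max}$ is bounded in $L^4$. For fixed $K$, the largest true gap meeting $[-K-1,K+1]$ tends to zero in probability. Also $Y_2\to-\infty$ and $Y_{n-1}\to\infty$ in probability.

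Consequently, on the overwhelming event, the supremum of (4.5) over $\mathcal B_n$ is at most $C(1+d_{\max})$, and for every $K$ it is at most

$$o_P(1)+2(1+d_{\max})\int_{|y|>K}M.$$

It therefore tends to zero in $L^2$. The convergence is uniform in $\theta$, since the law of the true $Y_i$ does not depend on $\theta$. With (4.4) and the boundedness of $\Theta$, this proves the first assertion. The other two follow from the identity $\Gamma_n(T)=\operatorname{Cov}(n\Pi T)$ and from the proof of Theorem 3.2. □

*Example 4.1.* Consider a location and scale family with standard member $F$, and put $G=\log\{F/(1-F)\}$. Then

$$v_\theta(y)=-\sigma^{-1}G'(z)(1,z)^{\mathsf T},\qquad z=G^{-1}(y).$$

For the logistic family, $v_\theta$ is affine.

For the logarithm of a Weibull variable, $G'(z)=(1+e^{-y})\log(1+e^y)$ and $z=\log\log(1+e^y)$. Up to terms which are exponentially small together with their derivatives, $G'(z)(1,z)$ equals $(y,y\log y)$ as $y\to\infty$ and $(1,y)$ as $y\to-\infty$.

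For the normal family, $G$ is odd, and $G(z)=z^2/2+\log z+\text{const}+O(z^{-2})$ as $z\to\infty$. This expansion may be differentiated term by term. It gives $v_\theta''=O(|y|^{-3/2})$ and $v_\theta'''=O(|y|^{-5/2})$.

Condition C holds in each case. All the estimators are invariant under fixed increasing transformations of the data. Thus, on compact parameter sets, $\theta_n^*$ is second order efficient in the logistic, exponential, normal, two-parameter lognormal and two-parameter Weibull families.

*Remark 4.1.* Theorem 4.1(ii) is not claimed for the three-parameter lognormal family. The three-parameter Weibull and gamma families do not satisfy Condition A. Lemma 2.2 still describes the discrepancy (1.2) in these two families when the Fisher information is finite, but we have not proved the corresponding statements for the estimators.
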